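# Stratified Quadrature Without Random Numbers: Explicit Points of Nearly Optimal Half-Space Discrepancy

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $A=[0,1)^k$, $k\ge2$, be cut into $N=m^k$ congruent subcubes. Haber's stratified estimate [1] of $I=\int_A f$ is

$$J''=\frac1N\sum_{n\in\{0,\dots,m-1\}^k} f\Big(\frac{n+u(n)}{m}\Big),$$

where the offsets $u(n)$ are independent and uniformly distributed on $A$. For smooth $f$ its standard deviation is $O(N^{-1/2-1/k})$. If $f$ also jumps across a few hyperplanes, then $O(m^{k-1})$ subcubes are cut, and the standard deviation is $O(N^{-1/2-1/(2k)})$. The midpoint rule, on the other hand, can be in error by $\frac12N^{-1/k}$ for the indicator of a half-space. Haber suggested that the advantage of his rule comes from its points being better distributed than the centers. Yet the offsets in his computations were not random: they came from a fixed arithmetical formula, to which his theorems do not apply. One may ask whether any formula can be proved to distribute the points as well as chance does.

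What chance can do is now well understood. Beck's method [3] shows that with random offsets the error is, with high probability, $O(N^{-1/2-1/(2k)}(\log N)^{1/2})$ for all half-spaces at once. Alexander [4] proved that for any $N$ equally weighted points some half-space gives an error of at least $c_kN^{-1/2-1/(2k)}$, and Matoušek [5] showed that this order can be attained. The upper bounds rest on probabilistic or pigeonhole arguments. Good points can also be found deterministically, by a search that tests its choices against all the relevant half-spaces [6], [7]. Lattices do well in mean square [8], but not for every half-space. We know of no earlier closed formula that attains the optimal exponent.

In this paper we give such a formula, in every fixed dimension. Write

$$\eta(N)=\exp\big(C\sqrt{\log N\,\log\log N}\big)=N^{o(1)}.$$

With our offsets the error satisfies the following bounds.

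* It is at most $N^{-1/2-1/(2k)}\eta(N)$, uniformly for all half-spaces and for all convex polytopes with a bounded number of facets. The same holds, up to a constant, when their indicators are multiplied by a smooth function (Theorems 1 and 2). By Alexander's theorem the exponent is the best possible.
* If each point is paired with its mirror image in its subcube, it is $O(N^{-1/2-3/(2k)}\eta(N))$ for integrands of class $C^{k+3}$, and for such integrands multiplied by the positive part of an affine function (Theorem 3).
* It is at most $N^{-2(k+1)/(k(k+3))}\eta(N)$, uniformly for the indicators of all convex sets (Theorem 4). This is better than $N^{-1/k}$, though it does not reach the optimal exponent.

The constant $C$ depends on the dimension and on the number of facets, and the results are asymptotic. Our offsets are not the ones Haber used.

Several ingredients are old. Korobov [11] built quadrature points from powers modulo a prime, using Weil's bound [10]. Gabizon and Raz [12] used power sums, and linear maps that depend polynomially on a parameter, to extract randomness from affine subspaces over finite fields. That a change of direction from scale to scale makes every slice of a set small is familiar from self-similar sets [13]. The treatment of incomplete sums by Fourier expansion and bilinear forms goes back to Vinogradov. What we add is a labeling of the subcubes that lets these tools work on every real hyperplane.

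**2. The Procedure.** Choose an integer $s\ge2$, put $D=k^2s$, and choose a prime $p>D+1$. For $n\in\mathbb Z^k$, $0\le t<s$ and $1\le j\le k-1$, let

$$a_{t,j}(n)=n_j+t^j\,n_k,\qquad y_{t,j}(n)=\big\lfloor a_{t,j}(n)/p^t\big\rfloor \bmod p .$$

Thus $y_{t,j}(n)$ is the $t$-th digit in base $p$ of a linear form which itself changes with $t$. We call the vector of these $(k-1)s$ digits the *label* of $n$. Form the power sums

$$\sigma_r(n)=\sum_{t,j}y_{t,j}(n)^r \bmod p\ \in\{0,\dots,p-1\},\qquad r=2,\dots,D+1,$$

and deal them out in turn as the digits of the $k$ coordinates of the offset:

$$(1)\qquad u_i(n)=\sum_{a=1}^{ks}\sigma_{(a-1)k+i+1}(n)\,p^{-a},\qquad i=1,\dots,k .$$

For a grid with $m\ge16$ we take $s=\lceil(\log m/\log\log m)^{1/2}\rceil$, and we let $p$ be the least prime exceeding both $m^{1/s}$ and $D+1$. Then $p^s>m$. Once $p$ is known, each offset is computed from $n$ alone in $O(s^2)$ arithmetic operations.

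We denote by $J^*$ the estimate $J''$ formed with the offsets (1). We denote by $J^{**}$ the mean of $J^*$ and the estimate formed with the offsets $\mathbf 1-u(n)$, where $\mathbf 1=(1,\dots,1)$. This pairing is the device of [2], and uses $2N$ points. (Random rules of still higher order are given in [9].)

The reason for the construction is as follows. A hyperplane cuts at most a constant times $m^{k-1}$ subcubes, and there are about as many labels. Whatever the direction of the hyperplane, the subcubes that it cuts receive nearly distinct labels. The label is also an additive function of $n$, apart from carries. A sum along the hyperplane therefore behaves like a complete sum over all labels, and in complete sums there is square-root cancellation.

**3. Error Analysis.** It is convenient to enlarge the picture by the factor $m$. For a bounded set $K\subset\mathbb R^k$ with volume $|K|$, put

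$$\Delta(K)=\#\{n\in\mathbb Z^k: n+u(n)\in K\}-|K| .$$

A *block of side $\ell$* is a set $n_0+[0,\ell)^k$, with $n_0\in\mathbb Z^k$ and $\ell$ a positive integer. A *slab* is a set $\{x:c_1\le\nu\cdot x\le c_2\}$ with $\max|\nu_i|=1$, and its *width* is $c_2-c_1$. Half-spaces may be open or closed. We write $e(x)=e^{2\pi ix}$.

The letter $C$ stands for constants, not always the same, which depend only on $k$ and on the number $F$ of half-spaces where that occurs. Put

$$b=p^s,\qquad E=p\,(s\log p)^s .$$

Each of $p$, $C^s$, $s^s$ and $(\log b)^s$ is at most $E^C$; we use this constantly. With the parameters chosen in §2 for a given $m$, Bertrand's postulate gives $E^C\le\eta(N)$.

For a function $\Phi$ on a subset $\Omega$ of a Euclidean space, let $\|\Phi\|$ be the infimum of the total variations of the complex measures $\mu$ such that

$$\Phi(x)=\int e(\xi\cdot x)\,d\mu(\xi)\qquad(x\in\Omega).$$

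This norm is submultiplicative. It is not increased by restriction or by composition with an affine map.

**LEMMA 1.** (a) *Let $\Omega\subset\mathbb Z^d$, $d\le k$, lie in a cube of side $L\ge2$. For every half-space $H$, the norm of $1_H$ on $\Omega$ is at most $C\log L$.*

(b) *For real $\theta$ and $z=0,\dots,p-1$ we have $e(\theta z)=\sum_{h=0}^{p-1}c(h)e(hz/p)$, with $\sum|c(h)|\le C\log p$.*

*Proof.* A sum of $e(xz)$ over $M$ consecutive integers $z$ is at most $\min\big(M,\,1/(2\operatorname{dist}(x,\mathbb Z))\big)$ in absolute value. Applying this to the discrete Fourier coefficients proves (b). Applied modulo $2M+1$, it shows that the indicator of $z\ge0$, on the integers $|z|\le M$, has norm at most $C\log(M+2)$.

For (a), translate $\Omega$ into $[0,L]^d$. Consider the inequalities

$$w\cdot z\ge c\quad(z\in\Omega\cap H),\qquad w\cdot z\le c-1\quad(z\in\Omega\setminus H)$$

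in the unknowns $(w,c)$. Since $\Omega$ is finite, they define a nonempty polyhedron. A minimal face of it is the solution set of some of the corresponding equations. By Cramer's rule it contains a rational point whose numerators and common denominator are at most $L^C$. Clearing the denominator, we find that on $\Omega$ the half-space is given by $w\cdot z-c\ge0$, where $w\cdot z-c$ is an integer of absolute value at most $L^C$. The one-dimensional case now applies. ∎

For $0\le\tau\le s$, let $y^\tau(n)\in\mathbb F_p^{\tau(k-1)}$ consist of the digits $y_{t,j}(n)$ with $t<\tau$.

**LEMMA 2.** *On the integer points lying both in a slab of width at most $2k+1$ and in a block of side $p^\tau$, the function $y^\tau$ takes no value more than $E^C$ times.*

*Proof.* Let $\nu$ be the normal of the slab, and put

$$P(t)=\nu_k-\sum_{j<k}\nu_jt^j .$$

One coefficient of $P$ has absolute value 1. The Lagrange polynomials for $k$ distinct nodes in $\{0,\dots,s-1\}$ have coefficients of absolute value at most $s^{k-1}$. Therefore

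$$(2)\qquad |P(t)|\ge \frac1{k\,s^{k-1}}$$

for all $t\in\{0,\dots,s-1\}$, with at most $k-1$ exceptions.

Let $Y$ be the set of integer points of the slab at which $y^\tau$ has a given value. Let $M_t$ be the largest number of points of $Y$ in a block of side $p^t$. Clearly $M_0\le1$ and $M_{t+1}\le p^kM_t$.

Suppose that $t<\tau$ satisfies (2). On a block of side $p^{t+1}$, each of the integers $\lfloor a_{t,j}/p^{t+1}\rfloor$ takes at most $s^{k-1}+1$ values. Classify the points of $Y$ in the block according to these $k-1$ integers. Two points of one class also have the same digits $y_{t,j}$, and hence the same values of $\lfloor a_{t,j}/p^t\rfloor$. Their difference $d$ thus satisfies $|d_j+t^jd_k|<p^t$ for all $j<k$. Moreover $|\nu\cdot d|\le2k+1$, and

$$\nu\cdot d=P(t)\,d_k+\sum_{j<k}\nu_j\,(d_j+t^jd_k).$$

By (2), $|d_k|\le Cs^{k-1}p^t$, and so $|d_j|\le Cs^{2k-2}p^t$ for every $j$. Each class is therefore covered by $Cs^C$ blocks of side $p^t$, and $M_{t+1}\le Cs^CM_t$.

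Using the trivial bound at the exceptional values of $t$, we obtain $M_\tau\le p^{k(k-1)}(Cs^C)^s\le E^C$. ∎

We shall use Weil's theorem [10]: if $\varphi\in\mathbb F_p[x]$ has degree $r$, with $1\le r<p$, then

$$\Big|\sum_{x\in\mathbb F_p}e(\varphi(x)/p)\Big|\le(r-1)\sqrt p .$$

**LEMMA 3.** *Let $T$ be the set of integer points lying both in a slab of width at most $2k$ and in a block of side $\ell\le b$. Let $\varphi(x)=\sum_{r=2}^{D+1}h_rx^r$ be a nonzero polynomial over $\mathbb F_p$, and put $\psi(x)=e(\varphi(x)/p)$. Then for every $\xi\in\mathbb R^k$*

$$\Big|\sum_{n\in T}e(\xi\cdot n)\prod_{t,j}\psi\big(y_{t,j}(n)\big)\Big|\le E^C\,\ell^{(k-1)/2}.$$

*Proof.* Call the summand $G(n)$; it is defined on all of $\mathbb Z^k$. Let $\tau$ be the least nonnegative integer with $p^\tau\ge\ell$. Then $\tau\le s$ and $p^\tau\le p\ell$.

We first pass to a double sum. Let $\nu$ be the normal of the slab, and take $i$ with $|\nu_i|=1$. For each choice in $\{0,\dots,\ell-1\}$ of the coordinates of $\gamma$ other than the $i$-th, pick one integer $\gamma_i$ with $|\nu\cdot\gamma|\le\frac12$. This gives a set $\Gamma$ of $\ell^{k-1}$ points. Put $T'=T-\Gamma$. Each of $T'$ and $\Gamma$ lies in a slab of width at most $2k+1$ and in a block of side at most $C\ell$. In particular $\#T'\le C\ell^{k-1}$. For each $\gamma\in\Gamma$ the set $T'+\gamma$ contains $T$, so that

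$$(3)\qquad \ell^{k-1}\sum_{n\in T}G(n)=\sum_{\alpha\in T'}\sum_{\gamma\in\Gamma}1_T(\alpha+\gamma)\,G(\alpha+\gamma).$$

Next we separate the variables. The function $1_T$ is a product of $2k+2$ indicators of half-spaces. By Lemma 1(a) its norm on $T'+\Gamma$ is at most $(C\log b)^{2k+2}$.

Let $R_{t,j}(n)\in[0,p^t)$ be the remainder of $a_{t,j}(n)$ modulo $p^t$. In $\mathbb F_p$ we have

$$y_{t,j}(\alpha+\gamma)=y_{t,j}(\alpha)+y_{t,j}(\gamma)+\epsilon_{t,j},$$

where the carry $\epsilon_{t,j}$ is 1 if $R_{t,j}(\alpha)+R_{t,j}(\gamma)\ge p^t$ and is 0 otherwise. Split (3) according to the $2^{(k-1)s}$ patterns of carries. Apply Lemma 1(a) in the single variable $R_{t,j}(\alpha)+R_{t,j}(\gamma)$. It shows that the indicator of a given value of one carry is an integral of products $e(\theta R_{t,j}(\alpha))\,e(\theta R_{t,j}(\gamma))$, against a measure of total variation at most $C\log b$. For a whole pattern the total variation is at most $(C\log b)^{(k-1)s}\le E^C$.

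It follows that the absolute value of (3) is at most $E^C$ times the supremum of the quantities

$$(4)\qquad \Big|\sum_{\alpha\in T'}\sum_{\gamma\in\Gamma}f_1(\alpha)f_2(\gamma)\prod_{t,j}\psi\big(y_{t,j}(\alpha)+y_{t,j}(\gamma)+\epsilon_{t,j}\big)\Big|,$$

in which $|f_1|,|f_2|\le1$ and the $\epsilon_{t,j}$ are now constants.

If $t\ge\tau$, the digit $y_{t,j}$ takes at most $s^{k-1}+1$ values on a block of side $p^\tau$. So each of $T'$ and $\Gamma$ can be divided into at most $E^C$ pieces such that every piece lies in a block of side $p^\tau$ and has all these digits constant. Consider the part of (4) belonging to one pair of pieces. The factors with $t\ge\tau$ are constants of modulus 1. For $v\in\mathbb F_p^{\tau(k-1)}$ let $\tilde f_1(v)$ be the sum of $f_1(\alpha)$ over the points of the first piece with $y^\tau(\alpha)=v$, and define $\tilde f_2$ likewise. By Lemma 2,

$$\sum_v|\tilde f_1(v)|^2\le E^C\ell^{k-1},\qquad \sum_v|\tilde f_2(v)|^2\le E^C\ell^{k-1}.$$

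The part in question is a bilinear form in $\tilde f_1$ and $\tilde f_2$. Its matrix is the tensor product of $\tau(k-1)$ matrices of the form $\big(\psi(x+x'+\epsilon)\big)_{x,x'\in\mathbb F_p}$. After a permutation of its columns, each of these is a circulant whose eigenvalues are the sums $\sum_x e\big((\varphi(x)+hx)/p\big)$, $h\in\mathbb F_p$. The degree of $\varphi(x)+hx$ is between 2 and $D+1$, and $D+1<p$. By Weil's theorem each matrix has operator norm at most $D\sqrt p$.

Summing over the pairs of pieces, we find that (4) is at most

$$E^C\,\ell^{k-1}\,(D\sqrt p)^{\tau(k-1)} .$$

Here $D^{\tau(k-1)}\le E^C$ and $p^\tau\le p\ell$. Dividing (3) by $\ell^{k-1}$ completes the proof. ∎

Put $q=b^k$. The offsets (1) belong to the grid $V=\{0,1/q,\dots,(q-1)/q\}^k$. The next lemma compares them with offsets drawn at random from $V$.

**LEMMA 4.** *Let $T$ be as in Lemma 3. For every function $\Phi$ on $T\times V$,*

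$$\Big|\sum_{n\in T}\Big(\Phi(n,u(n))-q^{-k}\sum_{v\in V}\Phi(n,v)\Big)\Big|\le E^C\,\ell^{(k-1)/2}\,\|\Phi\| .$$

*Proof.* By the definition of the norm it is enough to treat $\Phi(n,v)=e(\xi\cdot n)e(\zeta\cdot v)$. A point $v\in V$ has $D$ digits in base $p$. Number them $z_2,\dots,z_{D+1}$ in the order used in (1), so that $z_r=\sigma_r(n)$ when $v=u(n)$. The function $e(\zeta\cdot v)$ is a product of $D$ factors $e(\theta_rz_r)$. By Lemma 1(b),

$$e(\zeta\cdot v)=\sum_{h\in\mathbb F_p^D}c(h)\,e\Big(\frac1p\sum_rh_rz_r\Big),\qquad \sum_h|c(h)|\le(C\log p)^D\le E^C .$$

Subtracting the mean over $V$ removes exactly the term $h=0$. For $h\ne0$ and $v=u(n)$ we have

$$\sum_rh_rz_r\equiv\sum_{t,j}\varphi\big(y_{t,j}(n)\big)\pmod p,$$

where $\varphi(x)=\sum h_rx^r$ is not zero. Lemma 3 applies to each of these terms. ∎

**THEOREM 1.** *If $K$ is the intersection of a block of side $\ell\le p^s$ with at most $F$ half-spaces, then*

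$$|\Delta(K)|\le E^C\,\ell^{(k-1)/2},$$

*where $C$ depends only on $k$ and $F$.*

*Proof.* Let $W$ be the block. Let the bounding hyperplanes be $\nu^{(i)}\cdot x=c_i$, normalized so that $\max_j|\nu^{(i)}_j|=1$. Divide $W$ into cubes of side $1/q$. Each hyperplane meets at most $C(q\ell)^{k-1}$ of them. Since $\ell^{k-1}\le q$, it follows that

$$(5)\qquad \Delta(K)=\sum_{n\in W\cap\mathbb Z^k}\Big(1_K(n+u(n))-q^{-k}\sum_{v\in V}1_K(n+v)\Big)+O(1).$$

Let $T_i$ be the set of $n\in W\cap\mathbb Z^k$ with $|\nu^{(i)}\cdot n-c_i|\le k$. If $n$ belongs to no $T_i$, then $1_K$ is constant on $n+[0,1)^k$, and the corresponding term of (5) vanishes. Assign every other $n$ to the first $T_i$ that contains it. The terms assigned to $T_i$ form the sum of Lemma 4, with

$$\Phi(n,v)=1_K(n+v)\prod_{l<i}\big(1-1_{T_l}(n)\big).$$

The first factor is a product of at most $F$ indicators of half-spaces in the variable $q(n+v)$, an integer vector confined to a cube of side $b^{k+1}$. Each of the other factors is a sum of two indicators of half-spaces in $n$. By Lemma 1(a), $\|\Phi\|\le(C\log b)^{2F}\le E^C$. The theorem now follows from Lemma 4. ∎

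From here on $m\ge16$, and $s$ and $p$ are chosen as in §2. For $U\subset\{1,\dots,k\}$ let $\partial^U$ denote differentiation once in each variable of $U$. If these derivatives of $g$ are all continuous on $[0,1]^k$, put

$$\|g\|_*=\sum_U\int_{[0,1]^U}|\partial^Ug(z_U,0)|\,dz_U .$$

The variables outside $U$ are set equal to zero, and the term for the empty set is $|g(0)|$.

**THEOREM 2.** *Let $f=g\,1_K$, where $g$ is as above and $K$ is the intersection of $A$ with at most $F$ half-spaces. Then*

$$|J^*-I|\le\|g\|_*\,N^{-1/2-1/(2k)}\,\eta(N).$$

*Proof.* For $g=1$, apply Theorem 1 to $mK$ with $\ell=m$ and divide by $N$. In general we argue as for the Koksma–Hlawka inequality (compare [14]). The fundamental theorem of calculus, used in each variable, gives

$$g(x)=\sum_U\int_{[0,1]^U}\partial^Ug(z_U,0)\,1\{x_i\ge z_i\text{ for all }i\in U\}\,dz_U .$$

So $f$ is a superposition, of total weight $\|g\|_*$, of indicators of sets cut from $A$ by at most $F+k$ half-spaces. ∎

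If the integrand has a crease instead of a jump, the paired rule gains another factor $N^{-1/k}$. We write $x_+=\max(x,0)$.

**THEOREM 3.** *Let $f=g\,\lambda_+$, where $g\in C^{k+3}([0,1]^k)$ and $\lambda$ is an affine function whose coefficients are at most 1 in absolute value. (In particular one may take $f=g$.) Then*

$$|J^{**}-I|\le\|g\|_{C^{k+3}}\,N^{-1/2-3/(2k)}\,\eta(N).$$

*Proof.* It suffices to treat $\lambda(x)=\nu\cdot x-c$ with $\max|\nu_i|=1$ and $|c|\le k$. Indeed, if $\lambda$ changes sign on $A$, it is such a function multiplied by a positive number not exceeding 1. If it does not, then $f$ is itself of class $C^{k+3}$, and $f=f\cdot(x_1+1)_+-f\cdot(x_1)_+$ on $A$.

Extend $g$ to a function of compact support with comparable $C^{k+3}$ norm. Its Fourier transform satisfies $\int(1+|\xi|)^2|\hat g(\xi)|\,d\xi\le C\|g\|_{C^{k+3}}$. We may therefore take $g(x)=e(\xi\cdot x)$, and prove the bound $(1+|\xi|)^2E^Cm^{-(k+3)/2}$.

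Let $x_n=(n+\frac12\mathbf 1)/m$ be the center of the $n$-th subcube. For $v\in[0,1]^k$ put

$$z=m\lambda(x_n),\qquad \omega=\nu\cdot\big(v-\tfrac12\mathbf 1\big),\qquad \beta=\frac{2\pi}{m}\,\xi\cdot\big(v-\tfrac12\mathbf 1\big).$$

Then $J^{**}=N^{-1}\sum_n\Phi(n,u(n))$ and $I=N^{-1}\sum_n\int_A\Phi(n,v)\,dv$, where

$$\Phi(n,v)=\frac{e(\xi\cdot x_n)}{2m}\Big(e^{i\beta}(z+\omega)_++e^{-i\beta}(z-\omega)_+\Big).$$

As a function of $v$ this has Lipschitz constant at most $C(1+|\xi|)/m$. Replacing each integral by the mean over $V$ therefore changes $I$ by at most $C(1+|\xi|)m^{-k-1}$, which is negligible. It remains to estimate sums of the kind in Lemma 4. Since $|\omega|\le k/2$, the subcubes with $z<-k$ contribute nothing.

The $n$ with $|z|\le k$ lie in a slab of width $2k$. For these we have $(z\pm\omega)_+=\chi(z\pm\omega)$, where $\chi$ is a fixed continuous, piecewise linear function of compact support which agrees with $x_+$ on $[-2k,2k]$. The Fourier transform of $\chi$ is integrable, so $\|\Phi\|\le C/m$ there. By Lemma 4 these subcubes contribute at most $E^Cm^{(k-3)/2}$ to the sum.

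For $z>k$ we may subtract $f(x_n)$ from $\Phi$, since it does not depend on $v$. We have

$$(6)\qquad \Phi(n,v)-f(x_n)=e(\xi\cdot x_n)\Big(\lambda(x_n)(\cos\beta-1)+\frac{i\omega}{m}\sin\beta\Big).$$

On the unit cube the coordinate functions have norm at most $C$, being restrictions of smooth functions of compact support. So $\lambda(x_n)$ and $\omega$ have norm at most $C$, and $\beta$ has norm at most $C|\xi|/m$. Also $\|\cos\theta\beta\|\le1$ for real $\theta$, and

$$\sin\beta=\beta\int_0^1\cos\theta\beta\,d\theta,\qquad \cos\beta-1=-\beta^2\int_0^1(1-\theta)\cos\theta\beta\,d\theta .$$

Hence the right side of (6) has norm at most $C(1+|\xi|)^2m^{-2}$. Multiplying it by the indicator of $z>k$ costs a factor $C\log m$. Apply Lemma 4 to each of the $m$ layers $n_1=\text{const}$. These subcubes then contribute at most

$$m\cdot E^Cm^{(k-1)/2}\cdot(1+|\xi|)^2m^{-2}=(1+|\xi|)^2E^Cm^{(k-3)/2}.$$

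Adding the two contributions and dividing by $m^k$ completes the proof. ∎

Theorem 1 holds at every scale $\ell\le m$ for one and the same set of points. This allows us to treat a curved boundary by flattening it in small blocks.

**THEOREM 4.** *If $f$ is the indicator of any convex subset of $A$, then*

$$|J^*-I|\le N^{-2(k+1)/(k(k+3))}\,\eta(N).$$

*Proof.* Let $K\subset[0,m)^k$ be the enlarged set, which we may suppose nonempty. Cover the unit sphere by $F=F(k)$ caps of angular radius $\pi/4$. Let $K_i$ be the intersection of the closed supporting half-spaces of $K$ whose normals lie in the $i$-th cap. Then $K$ lies between $\bigcap K_i$ and its interior. In suitable orthonormal coordinates $(x',x'')\in\mathbb R^{k-1}\times\mathbb R$ we have $K_i=\{x''\ge\phi_i(x')\}$, where $\phi_i$ is convex on $\mathbb R^{k-1}$ and has Lipschitz constant at most 1.

Cover $[0,m)^k$ by a grid of blocks of side $\ell\le m$. A block that meets none of the graphs of the $\phi_i$ is contained in $K$ or disjoint from it, and contributes nothing to $\Delta(K)$. At most $C(m/\ell)^{k-1}$ blocks remain.

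Fix $\phi=\phi_i$, and put $R=(\sqrt k+1)\ell$. Let $\rho(z)\ge0$ be the mean of $\phi$ over the ball $B(z,2R)$, less $\phi(z)$. If $\lambda$ is a supporting affine function of $\phi$ at $z$, then $\phi-\lambda$ is convex and nonnegative, and its mean over $B(z,2R)$ is $\rho(z)$. Its value at a point $x'\in B(z,R)$ is at most its mean over $B(x',R)$. Therefore

$$0\le\phi-\lambda\le2^{k-1}\rho(z)\quad\text{on }B(z,R).$$

Let $W$ be a block that meets the graph of $\phi$. Let $B_W$ be the ball of radius $\ell$ about the projection of its center, and choose $z\in B_W$ at which $\rho$ does not exceed its mean over $B_W$. The projection of $W$ lies in $B(z,R)$. So within $W$ both $K_i$ and its interior lie between two parallel half-spaces, and the part of $W$ between these has volume at most

$$C\ell^{k-1}\rho(z)\le C\int_{B_W}\rho .$$

Because $\phi$ is Lipschitz, no point belongs to more than $C$ of the balls $B_W$. They all lie in one ball $B$ of radius $Cm$. Along any line parallel to a vector $y$, the nonnegative function $\phi(z+y)+\phi(z-y)-2\phi(z)$ has integral at most $2|y|^2$, since the slope of $\phi$ increases by at most 2. Integrating over the lines that meet $B$, and averaging over $|y|\le2R$, we get

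$$\int_B\rho\le C\ell^2m^{k-2}.$$

Do this for each $i$. In every remaining block $W$, the set $K\cap W$ then lies between two sets of the kind in Theorem 1, and the differences of their volumes add up to at most $C\ell^2m^{k-2}$. Hence

$$|\Delta(K)|\le E^C(m/\ell)^{k-1}\ell^{(k-1)/2}+C\ell^2m^{k-2}.$$

Take $\ell=\lceil m^{2/(k+3)}\rceil$ and divide by $m^k$. ∎

For comparison, every lattice rule errs by at least $c_kN^{-1/k}$ on some convex set [15]. For arbitrary points Schmidt's lower bound is $c_kN^{-2/(k+1)}$ [16].

**4. Examples.** Our first example is the approximation of the Euclidean norm in $\mathbb R^d$, for fixed $d\ge3$, by a sum of $M$ absolute values of linear forms. This is the same as approximating the ball by a sum of $M$ segments. Bourgain, Lindenstrauss and Milman [17] proved that the relative error is at least $c_dM^{-(d+2)/(2(d-1))}$. A random construction attains this up to a logarithmic factor [18]. Theorem 3 attains the same exponent by a formula.

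**COROLLARY.** *Let $d=k+1\ge3$ and $M=2d\,m^k$. The rule $J^{**}$ yields explicit vectors $z_1,\dots,z_M\in\mathbb R^d$ such that, for every $\nu\in\mathbb R^d$,*

$$\Big|\sum_{i=1}^M|\nu\cdot z_i|-|\nu|\Big|\le M^{-(d+2)/(2(d-1))}\,\eta(M)\,|\nu| .$$

*Proof.* For $x\in A$ let $Z_j(x)\in\mathbb R^d$ have $j$-th coordinate 1 and remaining coordinates $2x-\mathbf 1$. The mean of $|\nu\cdot\theta|$ over the unit sphere is a constant multiple of $|\nu|$. Projecting the sphere radially on the faces of the cube $[-1,1]^d$, we obtain

$$|\nu|=\kappa_d\sum_{j=1}^d\int_A|\nu\cdot Z_j(x)|\;|Z_j(x)|^{-d-1}\,dx,$$

with a constant $\kappa_d>0$. Suppose that $|\nu|=1$. Then $\lambda=\nu\cdot Z_j$ is affine with bounded coefficients, $|\lambda|=\lambda_++(-\lambda)_+$, and $|Z_j|^{-d-1}$ is smooth. So Theorem 3 applies to each integral. We take for the $z_i$ the vectors $\kappa_d(2N)^{-1}|Z_j(x)|^{-d-1}Z_j(x)$, where $j=1,\dots,d$ and $x$ runs through the $2N$ points of $J^{**}$. ∎

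The second example concerns the sphere in $\mathbb R^3$. Aistleitner, Brauchart and Dick [19] carried points from the unit square to the sphere by Lambert's equal-area map. They showed that the largest error for spherical caps is at most an absolute constant times the largest error for convex subsets of the square. In this way they obtained explicit points with cap error $O(N^{-1/2})$. Inserting Theorem 4 with $k=2$ gives explicit points with cap error at most $N^{-3/5}\eta(N)$. The best possible exponent is $3/4$ [3].

**5. Discussion.** The restriction to $N=m^k$ is inessential in Theorems 2 and 4. Given any large $N$, put $m=\lceil N^{1/k}\rceil$ and keep the points $n+u(n)$ that fall in the box $[0,m)^{k-1}\times[0,N/m^{k-1})$, whose volume is $N$. By Theorem 1 their number differs from $N$ by at most $E^Cm^{(k-1)/2}$. Add or delete points to make the number exactly $N$, and map the box linearly onto $A$. Half-spaces and convex sets are preserved, and no count changes by more than $E^Cm^{(k-1)/2}$. Both theorems therefore hold for the resulting rule with equal weights.

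The results have three limitations. First, the factor $\eta(N)$ is large, and Weil's bound is informative for all our polynomials only when $p>D^2$. We claim no advantage over random offsets at practicable values of $N$. We do not know whether a formula can replace $\eta(N)$ by a power of $\log N$.

Second, the full Monte-Carlo exponent for a discontinuous integrand is obtained only when the jumps are flat. Formula (3) depends on a slab being nearly invariant under many translations, and a thin curved shell is not. For the indicator of a ball, which is the first test integrand in [1], we have only Theorem 4. Whether Haber's own quadratic sequence attains the Monte-Carlo exponent for discontinuous integrands is also left open.

Third, Theorem 3 gives a better order for smooth integrands than the $N^{-1/2-1/k}$ of [1], but it asks for more derivatives. Some such condition is unavoidable, since no fixed set of points can do better than the order $N^{-1/k}$ for all functions with gradient bounded by 1.

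**6. Conclusion.** For integrands that are smooth apart from jumps across a bounded number of hyperplanes, the gain of stratified sampling over the midpoint rule does not depend on chance. In each fixed dimension, offsets computed from the digits of the subcube's index produce the same gain, up to a factor $N^{o(1)}$. They do so for all positions of the hyperplanes at once, and no set of equally weighted points has a better exponent.
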